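\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newproof{pf}{Proof}

\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\GG}{\mathbf{G}_p}
\newcommand{\QQ}{\overline{\mathbf{Q}}_\phi}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}
\begin{frontmatter}

\title{Sufficient Conditions for Feasibility and Optimality in Real-Time Optimization -- A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real-time optimization (RTO) seeks the best operating point of a process through experiments, each of which must be safe. Bunin, Fran\c{c}ois and Bonvin gave sufficient conditions for feasibility and optimality (SCFO) under which any RTO algorithm stays feasible, lowers the cost, and stops at a point whose Karush-Kuhn-Tucker (KKT) error vanishes with the tuning parameters. We give a short, self-contained proof of their theorem that needs neither a lower bound on the filter gain nor a theorem of alternatives. Termination holds because a negative, decreasing sequence cannot tend to zero, and optimality follows by using the residual of the KKT error as a search direction. The argument also bounds the final error explicitly. The original proof relies on a constraint qualification that the original statement omits. We state this hypothesis and show by example that the error need not vanish without it.
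\end{abstract}

\end{frontmatter}

\section{Real-Time Optimization: Problem, Assumptions, and Aims}

An operator who wishes to improve a process without ever violating its limits faces the problem
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\underset{\uu}{\rm minimize} & \phi_p(\uu)\\
{\rm subject\ to} & \GG(\uu)\preceq\zero,\qquad \uu\in\II=\{\uu:\uu^L\preceq\uu\preceq\uu^U\},
\end{array}
\end{equation}
with inputs $\uu\in\mathbb{R}^{n_u}$, plant cost $\phi_p$, and plant constraints $\GG=(g_{p,1},\dots,g_{p,n_g})$.\footnote{We take $\uu^L\prec\uu^U$. An input with equal bounds can be deleted, as it never moves and its two multipliers cancel its contribution to the KKT error.} At iteration $k$, an RTO algorithm proposes a target $\uu^*_{k+1}$ and moves toward it with a filter gain $K_k\in[0,1]$:
\begin{equation}\label{eq:step}
\uu_{k+1}=\uu_k+K_k\dd_k,\qquad \dd_k=\uu^*_{k+1}-\uu_k .
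\end{equation}

The main theorem of \citet[Theorem 5]{BFB13} asserts that a few restrictions on the target and the gain, the SCFO, force feasible-side convergence regardless of how the targets are produced. Their proof has two substantial parts:
\begin{itemize}
\item an explicit lower bound on the gain, obtained by following each constraint through three regimes with the help of its curvature and of a strictness coefficient for its Lipschitz constants,
\item an analysis of the final point, which removes the inactive box constraints by scaling, applies Gale's theorem, and treats the resulting multipliers case by case.
\end{itemize}
Our goal is to do without both. The first is replaced by a short limit argument (Theorem~\ref{thm:stop}), and the second by the construction of a single trial target (Lemma~\ref{lem:res} and Theorem~\ref{thm:main}).

The assumptions are the following:
\begin{enumerate}[]
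\item {\bf A1}: $\phi_p$ and $\GG$ are of class $C^2$ on $\II$.
\item {\bf A2}: $\uu_0\in\II$ and $\GG(\uu_0)\prec\zero$.
\item {\bf A3}: Nearly active constraints have nonzero gradients at the iterates.
\item {\bf A4}: All targets belong to $\II$.
\item {\bf A5}: Every feasible point $\uu$ is \emph{regular}, meaning that some $\ww\in\II$ satisfies $\nabla g_{p,j}(\uu)^T(\ww-\uu)<0$ for all $j$ with $g_{p,j}(\uu)=0$.
\end{enumerate}
The first four are those of \citet{BFB13}. We never use A3, and A4 is built into Definition~\ref{def:target}. Assumption A5 is the constraint qualification of \citet{MF67}. Bunin et al.\ do not list it, but their proof sets aside, as ill-posed, the problems in which no direction decreases all of the active constraints. Such an exclusion is unavoidable, since under A1--A4 alone the last claim of their theorem is false (Section~\ref{sec:ex}). We use A5 for that claim only.

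Section 2 states the SCFO and two bounds from calculus. Section 3 proves feasibility, descent, and termination. Section 4 treats the KKT error, proves the full theorem, and gives the counterexamples, and Section 5 concludes.

\section{Mathematical Preliminaries}

The SCFO use constants $\kappa_{ji}$ and $M_{il}$ such that, everywhere on $\II$,
\[
\left|\frac{\partial g_{p,j}}{\partial u_i}\right|<\kappa_{ji},\qquad
\left|\frac{\partial^2\phi_p}{\partial u_i\partial u_l}\right|<M_{il},
\]
together with the diagonal matrix $\QQ\succ0$ whose $i$-th diagonal entry is $\sum_l M_{il}$.

\begin{lem}\label{lem:growth}{\bf (Growth Along a Step)}

If $\uu,\uu+\dd\in\II$, $\dd\neq\zero$, and $0<K\le1$, then
\begin{align}
g_{p,j}(\uu+K\dd)&<g_{p,j}(\uu)+K\textstyle\sum_i\kappa_{ji}|d_i|,\label{eq:lin}\\
\phi_p(\uu+K\dd)&\le\phi_p(\uu)+K\nabla\phi_p(\uu)^T\dd+\tfrac12K^2\dd^T\QQ\dd.\label{eq:quad}
\end{align}
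\end{lem}

\begin{pf}
The mean value theorem gives (\ref{eq:lin}). Taylor's theorem gives (\ref{eq:quad}), because the symmetric Hessian $\mathbf H$ of $\phi_p$ satisfies
\[
\dd^T\mathbf H\dd\le\sum_{i,l}|H_{il}|\frac{d_i^2+d_l^2}{2}=\sum_{i,l}|H_{il}|d_i^2\le\dd^T\QQ\dd
\]
at every point of $\II$. \qed
\end{pf}

Now fix the parameters $\boldsymbol\epsilon,\boldsymbol\delta_g\succ\zero$ and $\delta_\phi>0$.

\begin{define}\label{def:target}{\bf (Admissible Targets)}

The constraint $g_{p,j}$ is $\epsilon$-active at a feasible $\uu$ if $g_{p,j}(\uu)\ge-\epsilon_j$. The set $\TT(\uu)$ of admissible targets consists of the points $\zz\in\II$ with
\begin{align}
\nabla g_{p,j}(\uu)^T(\zz-\uu)&\le-\delta_{g,j}\quad\text{for all $\epsilon$-active } g_{p,j},\label{eq:tg}\\
\nabla\phi_p(\uu)^T(\zz-\uu)&\le-\delta_\phi.\label{eq:tphi}
\end{align}
\end{define}

An admissible target has $\dd_k\ne\zero$, so we may set
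\[
K^g_k=\min_j\frac{-g_{p,j}(\uu_k)}{\sum_i\kappa_{ji}|d_{k,i}|},\qquad
K^\phi_k=-2\,\frac{\nabla\phi_p(\uu_k)^T\dd_k}{\dd_k^T\QQ\dd_k}.
\]
The SCFO of \citet{BFB13} ask for an admissible target and a gain with
\begin{equation}\label{eq:orig}
K_{min}\le K_k\le\min\{1,\;K^g_k,\;K^\phi_k-K_{min}\},
\end{equation}
where $K_{min}>0$ is some number independent of $k$. The existence of such a number is part of what they prove, the danger being that $K^g_k$ might tend to zero. So as not to assume this difficulty away, we work with a weaker requirement that lets the gain vanish with $K^g_k$.

\begin{define}\label{def:scfo}{\bf (Enforcement of the SCFO)}

An algorithm enforces the SCFO if, for some $K_{min}>0$, it applies (\ref{eq:step}) with $\uu^*_{k+1}\in\TT(\uu_k)$ and
\begin{equation}\label{eq:gain}
\min\{K_{min},K^g_k\}\le K_k\le\min\{1,\;K^g_k,\;K^\phi_k-K_{min}\}
\end{equation}
whenever $\TT(\uu_k)\ne\varnothing$, and sets $\uu_{k+1}=\uu_k$ otherwise.
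\end{define}

Clearly (\ref{eq:orig}) implies (\ref{eq:gain}). Also, $K^\phi_k\ge2\delta_\phi/B$ with $B=(\uu^U-\uu^L)^T\QQ(\uu^U-\uu^L)$. Hence, for $K_{min}\le\min\{1,\delta_\phi/B\}$, the interval (\ref{eq:gain}) is never empty, and a step is possible exactly when $\TT(\uu_k)\neq\varnothing$. The rule that Bunin et al.\ implement,
\begin{equation}\label{eq:rule}
K_k=\min\{1,\;K^g_k,\;0.995K^\phi_k\},
\end{equation}
satisfies (\ref{eq:gain}) with $K_{min}=\min\{1,0.01\delta_\phi/B\}$.

\section{Feasibility and Termination Guarantees}

Throughout this section, A1 and A2 hold and the algorithm enforces the SCFO.

\subsection{Approaches to Premature Convergence}

Feasible iterates may stall against a constraint with ever shorter steps. The remedy of moving away from the $\epsilon$-active constraints goes back to \citet{Zou60}. \citet[Theorem 3]{BFB13} show that it works for the SCFO by computing a lower bound on the gain, and their later treatment \citep[Section 5.1]{BFB14} does the same. We use instead the standard observation that steps of summable length have a limit, and examine the constraints at that limit.

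\subsection{Feasibility and Descent}

The next lemma condenses Theorem 2 and Lemmas 3 and 4 of \citet{BFB13}.

\begin{lem}\label{lem:step}{\bf (Effect of a Single Step)}

All iterates lie in $\II$ and satisfy $\GG(\uu_k)\prec\zero$. Whenever $\TT(\uu_k)\neq\varnothing$,
\begin{equation}\label{eq:desc}
\phi_p(\uu_k)-\phi_p(\uu_{k+1})\ge\frac{\delta_\phi K_{min}}{1+K_{min}}\,K_k>0 .
\end{equation}
\end{lem}

\begin{pf}
We use induction, starting from A2. If a step is taken from a strictly feasible $\uu_k$, then $0<K_k\le\min\{1,K^g_k\}$. Thus $\uu_{k+1}\in\II$ by convexity, and $\GG(\uu_{k+1})\prec\zero$ by (\ref{eq:lin}). By (\ref{eq:quad}), the cost falls by at least
\[
-K_k\nabla\phi_p(\uu_k)^T\dd_k\,\bigl(1-K_k/K^\phi_k\bigr).
\]
Now apply (\ref{eq:tphi}) and $K^\phi_k\ge K_k+K_{min}\ge(1+K_{min})K_k$. \qed
\end{pf}

\subsection{Ruling Out Premature Convergence}

\begin{thm}\label{thm:stop}{\bf (Finite Termination)}

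There is an iteration $k$ with $\TT(\uu_k)=\varnothing$.
\end{thm}

\begin{pf}
Suppose not. The cost is bounded on $\II$, so (\ref{eq:desc}) gives $\sum_kK_k<\infty$. As the $\dd_k$ are bounded, $\uu_k$ converges to a feasible point $\bar\uu$. Since $K_k\to0$, (\ref{eq:gain}) forces $K^g_k\to0$, and therefore $g_{p,j}(\bar\uu)=0$ for some $j$.

This constraint is $\epsilon$-active for all large $k$. By the mean value theorem and (\ref{eq:tg}), some $\boldsymbol\xi_k$ between $\uu_k$ and $\uu_{k+1}$ satisfies
\[
\frac{g_{p,j}(\uu_{k+1})-g_{p,j}(\uu_k)}{K_k}\le-\delta_{g,j}+\bigl(\nabla g_{p,j}(\boldsymbol\xi_k)-\nabla g_{p,j}(\uu_k)\bigr)^T\dd_k .
\]
The last term tends to zero because $\boldsymbol\xi_k,\uu_k\to\bar\uu$. The sequence $g_{p,j}(\uu_k)$ is thus negative and eventually decreasing, which contradicts $g_{p,j}(\uu_k)\to0$. \qed
\end{pf}

\noindent{\it Remarks}
\begin{itemize}
\item Only the continuity of the constraint gradients was needed.
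\item A run has finitely many steps, all with positive gains. The original condition (\ref{eq:orig}) therefore holds along it, possibly with a smaller $K_{min}$.
\item One may prefer to read (\ref{eq:orig}) with $K_{min}$ fixed before the run, at a value given by the gain bound of Bunin et al. The appendix checks that this is a special case of Definition~\ref{def:scfo}. No proof in the main text depends on it.
\end{itemize}

\section{Optimality Guarantees and the Full Theorem}

\subsection{The KKT Error and Existing Guarantees}

List all of the constraints of (\ref{eq:prob}) as $c_l(\uu)\le0$, so that the $c_l$ are the functions $g_{p,j}$, $u^L_i-u_i$, and $u_i-u^U_i$. With the Euclidean norm, the KKT error of \citet{BFB13} is
\begin{equation}\label{eq:err}
\EE(\uu)=\inf_{\boldsymbol\lambda\succeq\zero}\left\{\Big\|\nabla\phi_p(\uu)+\sum_l\lambda_l\nabla c_l(\uu)\Big\|^2+\sum_l\bigl(\lambda_lc_l(\uu)\bigr)^2\right\}.
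\end{equation}
The earlier work closest to this section is the following:
\begin{itemize}
\item \citet{BFB14} return to the SCFO, allow additional known constraints, and state their conclusion for Fritz John points, which requires no constraint qualification.
\item \citet{MFB17}, \citet{Guo23}, and \citet{LMZ26} prove KKT convergence for particular methods with feasible iterates. The last two assume linear independence and the Mangasarian-Fromovitz condition, respectively.
\item Taking a descent direction from a nonnegative least-squares residual is a classical way to prove Farkas' lemma \citep{Dax97}. Proposition 2.2 of the preprint \citet{LUR26} relates a least-squares KKT residual to the first-order decrease allowed by the linearized constraints. We therefore claim no novelty for Lemma~\ref{lem:res}, which we prove in full.
\item Mixing a descent direction with an inward direction is a familiar device of feasible-direction methods \citep[e.g.][]{PT93}.
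\end{itemize}

\subsection{The Convergence Theorem}

\begin{lem}\label{lem:res}{\bf (A Target from the KKT Residual)}

If $\uu\in\II$ and $\GG(\uu)\prec\zero$, then some $\vv\in\II$ satisfies
\[
g_{p,j}(\uu)+\nabla g_{p,j}(\uu)^T(\vv-\uu)\le0\quad\forall j,\qquad
\nabla\phi_p(\uu)^T(\vv-\uu)=-\sqrt{\EE(\uu)} .
\]
\end{lem}

\begin{pf}
All functions are evaluated at $\uu$. Put $e=\sqrt{\EE}$. If $e=0$, take $\vv=\uu$, so assume $e>0$.

The infimum in (\ref{eq:err}) is attained because the sublevel sets are bounded. Indeed, the second sum controls the multipliers of the inactive constraints. The norm then controls the others, which belong to box constraints on distinct coordinates.

Let $\boldsymbol\lambda$ be a minimizer, let $\rr=\nabla\phi_p+\sum_l\lambda_l\nabla c_l$, and set $\vv=\uu-\rr/e$. Minimality in $\lambda_l\ge0$ gives
\begin{equation}\label{eq:ls}
\nabla c_l^T\rr+\lambda_lc_l^2\ge0,\qquad\text{with equality if }\lambda_l>0 .
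\end{equation}
Since $\lambda_l|c_l|\le e$, it follows that $\nabla c_l^T(\vv-\uu)\le\lambda_lc_l^2/e\le-c_l$. For the plant constraints this is the first claim, and for the affine box constraints it says that $\vv\in\II$. Multiplying (\ref{eq:ls}) by $\lambda_l$ and summing gives $\nabla\phi_p^T\rr=\|\rr\|^2+\sum_l(\lambda_lc_l)^2=e^2$, which is the second claim. \qed
\end{pf}

The error bound involves the range of the linearized cost and the room left by the linearized constraints:
\begin{align*}
C&=\max_{\uu,\vv,\ww\in\II}\nabla\phi_p(\uu)^T(\ww-\vv),\\
\sigma(\uu)&=\max_{\ww\in\II}\,\min_j\bigl[-g_{p,j}(\uu)-\nabla g_{p,j}(\uu)^T(\ww-\uu)\bigr].
\end{align*}
The function $\sigma$ is continuous, being the maximum of a jointly continuous function over a fixed compact set. It is positive at strictly feasible points, as the choice $\ww=\uu$ shows. It is also positive at regular points, as one sees by taking a point close to $\uu$ on the segment from $\uu$ to the $\ww$ of A5.

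\begin{thm}\label{thm:main}{\bf (Feasible-Side Convergence with an Error Bound)}

Under A1 and A2, an algorithm that enforces the SCFO has the following properties:
\begin{enumerate}[(i)]
\item After finitely many iterations it rests at a point $\uu_\infty$.
\item Every iterate lies in $\II$ and satisfies $\GG(\uu_k)\prec\zero$.
\item The cost decreases strictly until $\uu_\infty$ is reached.
\item The final KKT error satisfies
\begin{equation}\label{eq:bound}
\sqrt{\EE(\uu_\infty)}\le\delta_\phi+\frac{C}{\sigma(\uu_\infty)}\max_j(\epsilon_j+\delta_{g,j}).
\end{equation}
If A5 holds as well, then $\EE(\uu_\infty)\to0$ as $\boldsymbol\epsilon,\boldsymbol\delta_g,\delta_\phi\to\zero$, uniformly over all such algorithms and initial points.
\end{enumerate}
\end{thm}

\begin{pf}
Parts (i)--(iii) are Theorem~\ref{thm:stop} and Lemma~\ref{lem:step}. For (iv), write $\uu=\uu_\infty$, so that $\TT(\uu)=\varnothing$, and put
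\[
e=\sqrt{\EE(\uu)},\qquad t=\max_j(\epsilon_j+\delta_{g,j})/\sigma(\uu).
\]
Take $\vv$ from Lemma~\ref{lem:res} and let $\ww$ attain $\sigma(\uu)$. If $t>1$, then $e=\nabla\phi_p(\uu)^T(\uu-\vv)\le C\le Ct$, which gives (\ref{eq:bound}). Otherwise, the point $\zz=(1-t)\vv+t\ww$ lies in $\II$ and
\[
g_{p,j}(\uu)+\nabla g_{p,j}(\uu)^T(\zz-\uu)\le-t\sigma(\uu)\le-\epsilon_j-\delta_{g,j}\qquad\forall j .
\]
Hence $\zz$ satisfies (\ref{eq:tg}). Not being admissible, it must violate (\ref{eq:tphi}):
\[
-\delta_\phi<\nabla\phi_p(\uu)^T(\zz-\uu)=-e+t\,\nabla\phi_p(\uu)^T(\ww-\vv)\le-e+Ct .
\]
This proves (\ref{eq:bound}). Under A5, $\sigma$ has a positive minimum on the compact feasible set, and the limit follows. \qed
\end{pf}

\noindent{\it Remarks}
\begin{itemize}
\item Along a given sequence of vanishing parameters, regularity is needed only at the accumulation points of $\uu_\infty$, since this already keeps $\sigma(\uu_\infty)$ away from zero.
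\item For convex constraints, the choice $\ww=\uu_0$ gives $\sigma\ge\min_j[-g_{p,j}(\uu_0)]>0$, so A1 and A2 suffice for the whole theorem.
\item Bunin et al.\ also describe the excluded case as a negative spanning among the active gradients, including those of the box constraints. A point $\uu$ without such a spanning is regular. Indeed, the shortest vector $\mathbf p$ in the convex hull of these gradients is then nonzero and has a positive inner product with each of them, so $\ww=\uu-\tau\mathbf p$ serves in A5 for small $\tau>0$.
\end{itemize}

\subsection{Illustrative Counterexamples}\label{sec:ex}

To see that the limit in (iv) can fail under A1--A4, consider
\begin{equation}\label{eq:ex}
\begin{array}{ll}
\underset{\uu\in[-1,1]^3}{\rm minimize} & u_3\\
{\rm subject\ to} & u_2-h(u_1)\le0,\qquad -u_2-h(u_1)\le0,
\end{array}
\end{equation}
with $\uu_0=(1,0,1)$ and the constant target $(-1,0,-1)$. The constraint gradients never vanish, and every iterate has the form $(x,0,x)$. At such a point with $x>0$, the target satisfies (\ref{eq:tphi}) for any $\delta_\phi\le1$. If $\zeta$ is the multiplier of $u_3\ge-1$, the third stationarity component and the complementarity term of $\zeta$ give
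\begin{equation}\label{eq:half}
\EE(x,0,x)\ge\min_{\zeta\ge0}\bigl[\max\{1-\zeta,0\}^2+\zeta^2\bigr]=\tfrac12 .
\end{equation}

\vspace{2mm}
\noindent{\bf Example 1 -- Quadratic Constraints}
\vspace{2mm}

Let $h(x)=x^2$, $\delta_\phi=\delta_{g,1}=\delta_{g,2}=\delta\le1$, and $\epsilon_1=\epsilon_2=\delta^2/4$, and use the gain (\ref{eq:rule}). As $\kappa_{j1}>2$, the bound $K_k\le K^g_k$ gives $x_k-x_{k+1}\le x_k^2/2$, so $x_k$ stays positive.

While $x>\delta/2$, no constraint is $\epsilon$-active and the target is admissible. Once $x\le\delta/2$, both constraints are $\epsilon$-active. Adding the two inequalities (\ref{eq:tg}) then gives $2x(z_1-x)\ge\delta$, which no $z_1\le1$ satisfies. This algorithm therefore enforces the SCFO, and by (\ref{eq:half}) it stops with $\EE(\uu_\infty)\ge1/2$ however small $\delta$ is.

The two constraint gradients are linearly independent at $\uu_\infty$ itself. Regularity fails at the origin, which is the limit of the final points.

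\vspace{2mm}
\noindent{\bf Example 2 -- Arbitrary Descent Parameters}
\vspace{2mm}

Making $\boldsymbol\delta_g$ and $\delta_\phi$ small relative to $\boldsymbol\epsilon$ does not help either. The function $h(x)=\int_0^xs^3\sin^2(\pi/s)\,ds$ is $C^2$ and strictly increasing on $[0,1]$, with $h'(1/n)=0$ for every integer $n\ge2$. Take $\epsilon_1=\epsilon_2=h(1/n)$, any $\boldsymbol\delta_g\succ\zero$, and any $\delta_\phi\in(0,1]$.

Move from $x=1$ to $x=1/n$ in $N$ equal steps. The gains are at most $1/N$ and the constraint values at most $-h(1/n)$, so (\ref{eq:orig}) holds for large $N$, with $K_{min}$ the smallest gain used. No constraint is $\epsilon$-active before arrival. On arrival both are, and their gradients $(0,\pm1,0)$ are opposite. The algorithm stops there with $\EE(\uu_\infty)\ge1/2$, although $\boldsymbol\epsilon\to\zero$ as $n\to\infty$.

\section{Conclusions}

The convergence theorem for the SCFO rests on two observations. An endless run would have to approach a constraint from which it is eventually moving away. At a point where the run ends, the KKT residual, tilted slightly into the linearized feasible set, would give one more admissible target unless the KKT error obeys (\ref{eq:bound}). Together they prove all four claims of \citet{BFB13}, for a wider class of gains, without Assumption A3, and with an explicit error bound. The constraint qualification left implicit in the original statement enters only in the passage to the limit, where it cannot be dropped.

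\begin{thebibliography}{99}

\bibitem[Bunin et~al.(2013)]{BFB13}
Bunin, G.~A., Fran\c{c}ois, G., \& Bonvin, D. (2013). Sufficient conditions for feasibility and optimality of real-time optimization schemes -- I. Theoretical foundations. arXiv:1308.2620.

\bibitem[Bunin et~al.(2014)]{BFB14}
Bunin, G.~A., Fran\c{c}ois, G., \& Bonvin, D. (2014). Feasible-side global convergence in experimental optimization. arXiv:1406.4063.

\bibitem[Dax(1997)]{Dax97}
Dax, A. (1997). An elementary proof of Farkas' lemma. \emph{SIAM Review}, 39, 503--507.

\bibitem[Guo et~al.(2023)]{Guo23}
Guo, B., Wang, Y., Jiang, Y., Kamgarpour, M., \& Ferrari-Trecate, G. (2023). Safe zeroth-order optimization using linear programs. arXiv:2304.01797.

\bibitem[Larson et~al.(2026)]{LMZ26}
Larson, J., Menickelly, M., \& Zebiane, L. (2026). A feasible direction method with active-set identification for derivative-free optimization. arXiv:2610.17101.

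\bibitem[LUR Framework(2026)]{LUR26}
LUR Framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates (2026). arXiv:2612.12556.

\bibitem[Mangasarian \& Fromovitz(1967)]{MF67}
Mangasarian, O.~L., \& Fromovitz, S. (1967). The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. \emph{Journal of Mathematical Analysis and Applications}, 17, 37--47.

\bibitem[Marchetti et~al.(2017)]{MFB17}
Marchetti, A.~G., Faulwasser, T., \& Bonvin, D. (2017). A feasible-side globally convergent modifier-adaptation scheme. \emph{Journal of Process Control}, 54, 38--46.

\bibitem[Panier \& Tits(1993)]{PT93}
Panier, E.~R., \& Tits, A.~L. (1993). On combining feasibility, descent and superlinear convergence in inequality constrained optimization. \emph{Mathematical Programming}, 59, 261--276.

\bibitem[Zoutendijk(1960)]{Zou60}
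Zoutendijk, G. (1960). \emph{Methods of Feasible Directions}. Elsevier.

\end{thebibliography}

\section*{Appendix}

\subsection*{Fixing $K_{min}$ in Advance}

We check that (\ref{eq:orig}) and (\ref{eq:gain}) coincide when $K_{min}$ lies below a threshold known before the run. The estimate and its idea are those of \citet[Theorem 3]{BFB13}, here for any gain $0<K_k\le\min\{1,K^g_k\}$.

By compactness, there is $\gamma\in(0,1)$ with $|\partial g_{p,j}/\partial u_i|\le\gamma\kappa_{ji}$ on $\II$. There are also $B_j>0$ with $\dd^T\nabla^2g_{p,j}\,\dd\le B_j$ on $\II$ for every difference $\dd$ of two points of $\II$. Fix $j$ and put
\[
s_k=-g_{p,j}(\uu_k),\qquad \ell_k=\sum_i\kappa_{ji}|d_{k,i}|,\qquad
\rho_j=\min\Big\{\epsilon_j,\frac{2\delta_{g,j}^2}{\gamma B_j}\Big\}.
\]
Since $K_k\ell_k\le s_k$, the mean value theorem gives $s_{k+1}\ge(1-\gamma)s_k$. If $s_k\le\rho_j$, then (\ref{eq:tg}) gives $\delta_{g,j}\le\gamma\ell_k$, so that $K_k\le\gamma s_k/\delta_{g,j}\le2\delta_{g,j}/B_j$. In that case, Taylor's theorem yields
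\[
s_{k+1}\ge s_k+K_k\delta_{g,j}-\tfrac12K_k^2B_j\ge s_k .
\]
By induction, $s_k\ge\min\{s_0,(1-\gamma)\rho_j\}$. For every admissible target, therefore,
\[
K^g_k\ge\underline K:=\min_j\frac{\min\{-g_{p,j}(\uu_0),\,(1-\gamma)\rho_j\}}{\sum_i\kappa_{ji}(u^U_i-u^L_i)}>0 .
\]
For $K_{min}\le\min\{1,\delta_\phi/B,\underline K\}$, the intervals (\ref{eq:orig}) and (\ref{eq:gain}) are thus equal and nonempty at every iteration with an admissible target, and Theorem~\ref{thm:main} applies unchanged. \hfill$\square$

\end{document}
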